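\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1.}\quad}{\hfill$\diamondsuit$\par\medskip}
\newcommand{\Z}{{\bf Z}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{On reachability and recurrence for hyperedge switching on arbitrary hypergraphs\\ (with applications to Social Balance and XOR-SAT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hyperedge switching process some vertices of a hypergraph hold balls, and a move complements an edge that contains a ball. Istrate introduced it as the dual of the triad dynamics of social balance, and studied its recurrent states when all edges have at least three vertices. We remove all restrictions on the hypergraph. Our results are the following:
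\begin{enumerate}
\item We characterize the reachable and the recurrent configurations on every finite hypergraph. Both decision problems are $\oplus$L-complete, hence solvable in polynomial time. This answers a question of Istrate, Bonchi\c{s} and Marin.
\item We also characterize reachability when the parity of the number of uses of each edge is prescribed. This determines which labelings of a network the triad dynamics can reach, and which assignments the random walk algorithm can reach on an XOR formula.
\item We determine, up to an absolute constant factor, the worst-case number of moves needed for prescribed parities. This holds for each connected hypergraph that keeps an edge of size at least three after redundant vertices are deleted.
\item We characterize reachability and recurrence for the modular version of the process, for every modulus $r\geq 3$ and every finite hypergraph.
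\end{enumerate}
\end{abstract}

\section{Introduction}

The triad dynamics of Antal, Krapivsky and Redner \cite{akr} acts on a graph whose edges are labeled $\pm1$. A move selects a triangle whose labels have product $-1$ and changes one of its three labels. The random walk algorithm for XOR-SAT does the same thing with a violated equation and one of its variables \cite{rvym}. In both systems the effect of a move is linear, but its availability depends on the current state. Linear algebra therefore gives a necessary condition for one state to be reachable from another. This paper determines exactly what else is needed.

Istrate \cite{ist09} recast the triad dynamics as a particle system on a dual hypergraph, the \emph{hyperedge switching process}. His main result \cite[Theorem 2]{ist09} is a polynomial time test for recurrence on connected hypergraphs in which \emph{every} edge has at least three vertices. He also treated duals in which every edge has at most two vertices, and left general networks open. Goldwasser, Wang and Wu \cite{gww} solved reachability for the lit-only $\sigma^+$-game, which covers the hypergraphs formed by the closed neighborhoods of a graph. Later, Istrate \cite{ist15} studied a version with particle numbers taken modulo an odd integer, again assuming that all edges have at least three vertices. For unrestricted hypergraphs, Istrate, Bonchi\c{s} and Marin \cite[Theorem 7]{ibm} showed that the linear condition suffices when the target is the empty configuration. They ask for the complexity of reachability and recurrence with a general target \cite[Open problem 1]{ibm}.

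Our main result (Theorem~\ref{main}) is a dichotomy for connected hypergraphs. First delete every vertex that merely duplicates another one. If a \emph{single} edge of size at least three remains, then only two trivial obstructions are added to linear algebra: the empty configuration cannot be left, and the full one cannot be entered. If no such edge remains, there is exactly one further obstruction, an inequality between numbers of balls. This settles the question of \cite{ibm} (Theorem~\ref{rec}). It also corrects the reachability criterion used in \cite{ist09} (Remark~\ref{corr}).

The theorem gives more than the question asks for. A configuration of the dual records which triangles are imbalanced, and many labelings of the network share one configuration. To reach a given \emph{labeling} one must also control the parity of the number of times each edge is used. Theorem~\ref{main} does this. When an edge of size at least three remains, Theorem~\ref{length} gives the order of the worst-case number of moves required, separately for each hypergraph. Finally, Theorem~\ref{mod} removes both assumptions of \cite{ist15}, the one on the modulus and the one on edge sizes.

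The proofs do not follow the induction in \cite{ist09}. We show that three vertices of a common edge can be kept in a nonconstant state indefinitely, and that they can then drive any other edge. They play a role similar to that of the mobile clusters in kinetically constrained lattice gases \cite{bt}. The idea of sending a ball along a path and undoing the side effects afterwards comes from \cite{ist09}.

\section{Preliminaries}

A hypergraph $H=(V,E)$ has $n$ vertices and $m$ edges. Edges are nonempty subsets of $V$ and may be repeated. An edge is a \emph{loop} if it has one vertex, and is \emph{wide} if it has at least three. The edges with two vertices form a multigraph $\Gamma$ on $V$. Two vertices are adjacent if they share an edge, and distance and connectivity in $H$ refer to this relation.

The processes below act independently on the connected components, and never change a vertex that lies in no edge. So we may work with connected hypergraphs, which we always assume to have at least one edge.

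A \emph{configuration} is a vector $w\in\Z_2^V$. Vertex $v$ is \emph{occupied}, or holds a ball, if $w(v)=1$. We write $|w|$ for the number of balls, $\zero$ and $\one$ for the constant configurations, and $\overline w=\one+w$. Sets of edges are added by symmetric difference. For $Z\subseteq E$ let $\partial Z\in\Z_2^V$ be the sum of the indicator vectors of the edges in $Z$, and let $\ell(Z)$ be the number of loops in $Z$. We abbreviate $\partial\{e\}$ to $\partial e$. The \emph{class} of $w$ is $[w]=\{w+\partial Z: Z\subseteq E\}$.

\begin{definition}
{\bf Hyperedge switching process} \cite{ist09}. Switching an edge $e$ replaces $w$ by $w+\partial e$. This step is \emph{legal} if $e$ contains a vertex occupied in $w$. A configuration $w_2$ is \emph{reachable} from $w_1$ if a possibly empty sequence of legal steps leads from $w_1$ to $w_2$. It is \emph{recurrent} for $w_1$ if it is reachable from every configuration reachable from $w_1$.
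\end{definition}

\begin{definition}
A legal sequence \emph{realizes} $Z\subseteq E$ if $Z$ is the set of edges that it switches an odd number of times. The set $Z$ is \emph{realizable from $w$} if some legal sequence starting at $w$ realizes it.
\end{definition}

A sequence that realizes $Z$ from $w$ ends at $w+\partial Z$.

\begin{definition}
An edge \emph{separates} two vertices if it contains exactly one of them. Two distinct vertices are \emph{twins} if no edge separates them. A configuration is \emph{reduced} if any two twins have different values in it.
\end{definition}

Twins with equal values keep equal values forever. Deleting one of them, from $V$ and from all edges, changes neither the legal sequences nor the connectivity of $H$. After finitely many such deletions the initial configuration is reduced, so \emph{assuming it reduced loses no generality}. Edge sizes and numbers of balls are always measured after these deletions. If $w$ is reduced, then so are $\overline w$ and all members of $[w]$.

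We will use two elementary facts.

\begin{proposition}\label{dual}
If a legal sequence leads from $u$ to $u'$, then the reversed sequence is legal and leads from $\overline{u'}$ to $\overline u$. No legal step starts at $\zero$ or ends at $\one$.
\end{proposition}
\begin{pf}
A vertex of $e$ is occupied in $u$ if and only if it is empty in $u+\partial e$, that is, occupied in $\overline{u+\partial e}$.
\end{pf}

\begin{proposition}\label{relay}
Let $e_0,\ldots,e_k$ be distinct edges, $k\ge0$. For $1\le i\le k$ let $x_i$ be a vertex that lies in $e_{i-1}$, in $e_i$, and in no other edge of the list. Starting from any configuration $u$, one can switch these edges once each in such an order that $x_i$ is occupied when $e_i$ is switched, for all $1\le i\le k$.

The same holds for a closed list ($k\ge2$, $e_0=e_k$, and $e_1,\ldots,e_k$ distinct), provided that $u$ is not constant on $\{x_1,\ldots,x_k\}$.
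\end{proposition}
\begin{pf}
It suffices to put $e_i$ before $e_{i-1}$ when $u(x_i)=1$, and after $e_{i-1}$ when $u(x_i)=0$. These constraints form an orientation of a path. In the closed case they form an orientation of a cycle in which both directions occur. Either orientation is acyclic, so it extends to a linear order.
\end{pf}

In particular, the edge set of a simple path in $\Gamma$ is realizable whenever its first vertex is occupied. Only the two ends of the path change their values.

\section{Reachability for the hyperedge switching process}

\begin{theorem}\label{main}
Let $H$ be a connected hypergraph, let $w$ be a reduced configuration, let $\emptyset\ne Z\subseteq E$, and put $w'=w+\partial Z$.
\begin{enumerate}
\item If $H$ has a wide edge, then $Z$ is realizable from $w$ if and only if $w\ne\zero$ and $w'\ne\one$.
\item If $H$ has no wide edge, then $Z$ is realizable from $w$ if and only if $w\ne\zero$, $w'\ne\one$ and $|w|-|w'|\ge\ell(Z)$.
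\end{enumerate}
\end{theorem}

The conditions $w\neq\zero$ and $w'\neq\one$ are necessary by Proposition~\ref{dual}. The two subsections below prove the remaining assertions.

\subsection{Hypergraphs with a wide edge}

A \emph{triple} is a set $T$ of three vertices contained in a common edge. A configuration is \emph{active on $T$} if it is not constant on $T$. A sequence is \emph{$T$-legal} if, at each step, the switched edge contains an occupied vertex of $T$. Such a sequence remains $T$-legal if the initial configuration is changed outside $T$.

For distinct vertices $x,y$, let $D(x,y)$ consist of one edge separating them, or be empty if they are twins. Let $D(T)$ be the union of these sets over the three pairs in $T$. It has at most three edges, and all of them meet $T$.

\begin{proposition}\label{count}
Let $u$ be reduced and let $Y$ be a uniformly random subset of a set $F\subseteq E$.
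\begin{enumerate}
\item If $F\supseteq D(x,y)$, then $u+\partial Y$ has different values at $x$ and $y$ with probability at least $1/2$.
\item If $F\supseteq D(T)$, then $u+\partial Y$ is active on $T$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}
\begin{pf}
The first probability is $1$ if $x,y$ are twins, and $1/2$ otherwise. Hence the expected number of pairs in $T$ with different values is at least $3/2$. This number of pairs is $2$ in an active configuration and $0$ in any other.
\end{pf}

We first handle the edges that meet a triple.

\begin{proposition}\label{engine}
Let $u$ be reduced, let $T$ be a triple, and let $X$ be a set of edges that meet $T$. If $u$ and $u+\partial X$ are active on $T$, then a $T$-legal sequence of length at most $6|X|$ realizes $X$ from $u$.
\end{proposition}
\begin{pf}
Fix an edge $h\supseteq T$. Switching $h$ in an active configuration is $T$-legal, and the result is active.

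Suppose first that $X=\{f\}$. If $f\cap T$ contains a ball, switch $f$. Otherwise switch $h,f,h$. The first step fills $f\cap T$, so the second is $T$-legal. The third is $T$-legal because $u+\partial f+\partial h$ is active. Thus a single edge leading from one active configuration to another costs at most three steps.

Now use induction on $|X|$, the empty set being trivial. If $u+\partial f$ is active for some $f\in X$, realize $\{f\}$ and continue with $X\setminus\{f\}$.

Otherwise $u+\partial f$ is constant on $T$ for all $f\in X$, and so $|X|\ge2$. Let $a,b$ be the two vertices of $T$ with $u(a)=u(b)$. No edge of $X$ separates them. Since $u$ is reduced, some other edge $g$ does. Take distinct $f,f'\in X$ and consider switching $g,f,f',g$ in this order. In the three intermediate configurations $a$ and $b$ differ, so these are active. The final configuration is
\[
u+\partial f+\partial f'=u+(u+\partial f)+(u+\partial f').
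\]
On $T$ it differs from $u$ by a constant, so it is active too. Four applications of the single-edge case therefore realize $\{f,f'\}$ in at most $12$ steps. Continue with $X\setminus\{f,f'\}$.
\end{pf}

Next we show that a triple controls the whole hypergraph. Let $\rho(T,e)$ be the least distance between a vertex of $T$ and a vertex of $e$.

\begin{proposition}\label{remote}
Let $H$ be connected, $u$ reduced, $T$ a triple and $X\subseteq E$. If $u$ and $u+\partial X$ are active on $T$, then $X$ is realizable from $u$ in at most $\sum_{e\in X}(48+2\rho(T,e))$ steps.
\end{proposition}
\begin{pf}
Edges disjoint from $T$ do not affect the values on $T$. So Proposition~\ref{engine} realizes the set of those edges of $X$ that meet $T$. It remains to realize a single edge $e$ with $k=\rho(T,e)\ge1$, starting from a reduced configuration that is active on $T$. We again call this configuration $u$.

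Take a shortest path $x_0,x_1,\ldots,x_k$ from $T$ to $e$, so that $x_i$ is at distance $i$ from $T$. For $0\le i<k$ choose an edge $e_i\supseteq\{x_i,x_{i+1}\}$, and let $e_k=e$. Since the path is shortest:
\begin{itemize}
\item the edges $e_0,\ldots,e_k$ and the vertices $x_1,\ldots,x_k$ satisfy the hypothesis of Proposition~\ref{relay};
\item none of $e_1,\ldots,e_k$ meets $T$;
\item no edge that meets $T$ contains any of $x_2,\ldots,x_k$.
\end{itemize}

A uniformly random $Y\subseteq D(T)\cup\{e_0\}$ satisfies $(\partial Y)(x_1)=1$ with probability $1/2$. By Proposition~\ref{count} we can fix such a $Y$ for which, in addition, $u+\partial Y$ is active on $T$. Proposition~\ref{engine} gives $T$-legal sequences $\sigma$ and $\sigma'$ that realize $Y$ from $u$ and from $u+\partial Y$, respectively. Each has length at most $24$. On $x_1,\ldots,x_k$ each has the same net effect as switching $e_0$. We now make two passes.
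\begin{enumerate}
\item Switch $e_0,\ldots,e_k$ in the order given by Proposition~\ref{relay}, running $\sigma$ in place of $e_0$.
\item Switch $e_0,\ldots,e_{k-1}$ in the order that Proposition~\ref{relay} gives for the new configuration, running $\sigma'$ in place of $e_0$.
\end{enumerate}
For $i\ge1$, each switch of $e_i$ is legal because $x_i$ is occupied. These switches do not touch $T$, so $\sigma$ and $\sigma'$ are $T$-legal when they are run. The two copies of $Y$ cancel, as do the two copies of each of $e_1,\ldots,e_{k-1}$. We have realized $\{e\}$ in at most $48+2k$ steps.
\end{pf}

\begin{proposition}\label{prime}
Let $H$ be connected, $u\ne\zero$ reduced, and $T$ a triple. A configuration active on $T$ is reachable from $u$ in at most $m+1$ steps.
\end{proposition}
\begin{pf}
If $T$ holds no ball, take a shortest path from the set of occupied vertices to $T$. Its edges are distinct, each contains exactly two vertices of the path, and only the first vertex of the path is occupied. Switching these edges in order is legal and puts a ball in $T$.

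If $T$ holds a ball and the configuration is not active on $T$, then all of $T$ is occupied. As the configuration is reduced, some edge separates two vertices of $T$. Switch it.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}, part 1]
Let $w\ne\zero$ and $w'\ne\one$, and fix a triple $T$. By Proposition~\ref{prime}, a legal sequence leads from $w$ to a configuration $u$ active on $T$. Let $P$ be the set it realizes.

Apply the same proposition to $\overline{w'}\neq\zero$, and reverse the resulting sequence by Proposition~\ref{dual}. This gives a legal sequence from a configuration $u'$ active on $T$ to $w'$. Let $Q$ be the set it realizes.

Then $u'=u+\partial(Z+P+Q)$, so $Z+P+Q$ is realizable from $u$ by Proposition~\ref{remote}. The three sequences together realize $Z$ from $w$.
\end{pf}

\subsection{Hypergraphs with no wide edge}

Call an edge of $\Gamma$ \emph{mixed} if exactly one of its ends is occupied. The next statement holds in every hypergraph.

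\begin{proposition}\label{cycles}
Let $K$ be a connected component of $\Gamma$, and let $u$ be nonconstant on the vertices of $K$. Every $X\subseteq E(K)$ with $\partial X=\zero$ is realizable from $u$ in at most $3|E(K)|$ steps.
\end{proposition}
\begin{pf}
Split $X$ into edge-disjoint cycles, allowing cycles of length two, and mark one edge of each. Take a spanning tree of the line graph of $K$, rooted at a mixed edge. We define a procedure $\mathrm{Visit}(e)$. It is called only when $e$ is mixed, and it ends in the configuration in which it started.
\begin{itemize}
\item If $e$ is marked, switch each edge of its cycle once. This can be done legally by the closed case of Proposition~\ref{relay}.
\item Treat the children $f$ of $e$ in turn. If $f$ is mixed, call $\mathrm{Visit}(f)$. Otherwise $e$ and $f$ share exactly one vertex. Switch $e$, which keeps $e$ mixed and makes $f$ mixed, then call $\mathrm{Visit}(f)$, and then switch $e$ again.
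\end{itemize}
Visiting the root realizes $X$ in at most $|X|+2|E(K)|$ steps.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}, part 2]
No legal step increases the number of balls, and a legal switch of a loop lowers it by one. So $|w|-|w'|\ge\ell(Z)$ is necessary.

Assume the three conditions. Since $|w|-|w'|\equiv|\partial Z|\equiv\ell(Z)\pmod 2$, we have $|w|-|w'|=\ell(Z)+2k$ for an integer $k\ge0$. The multigraph $\Gamma$ is connected. By the observation following Proposition~\ref{relay}, we can use its edges to move any ball to any empty vertex, or to remove any two balls, with no other net change.

For each loop in $Z$, bring a ball to its vertex if necessary and switch the loop. Then remove $k$ pairs of balls, and move the remaining balls to their positions in $w'$. This legal sequence $\sigma$ leads from $w$ to $w'$, and realizes a set $Z'$ with the same loops as $Z$. Hence $Z+Z'\subseteq E(\Gamma)$ and $\partial(Z+Z')=\zero$. If $\sigma$ visits a nonconstant configuration, its endpoints included, we insert there a realization of $Z+Z'$ from Proposition~\ref{cycles} and are done.

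Otherwise $w=\one$, $w'=\zero$, and $\sigma$ is a single switch of an edge $e$ containing all vertices. If $n=1$, then $\Gamma$ has no edges and $Z=Z'$. If $n=2$, the two vertices are not twins, because $w=\one$ is reduced. So there is a loop $g$. The sequence $g,e,g$ is legal from $w$, realizes $Z'$, and visits a nonconstant configuration. Use it in place of $\sigma$.
\end{pf}

\section{Recurrent configurations}

\begin{theorem}\label{rec}
Let $H$ be connected and let $w_1$ be reduced.
\begin{enumerate}
\item A configuration $w_2\ne w_1$ is reachable from $w_1$ if and only if $w_2\in[w_1]$, $w_1\ne\zero$, $w_2\ne\one$, and either $H$ has a wide edge or $|w_2|\le|w_1|$.
\item If $\zero\in[w_1]$, then $\zero$ is the only recurrent configuration for $w_1$. If $\zero\notin[w_1]$, the recurrent configurations are those of $[w_1]\setminus\{\one\}$ when $H$ has a wide edge, and those with exactly one ball when it has none.
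\end{enumerate}
For arbitrary hypergraphs and configurations, deciding reachability and deciding recurrence are both $\oplus${\rm L}-complete. In particular, both problems can be solved in polynomial time.
\end{theorem}
\begin{pf}
In part 1, only sufficiency in the absence of wide edges is not immediate from Theorem~\ref{main}. Choose $Z$ with $\partial Z=w_1+w_2$. Removing two loops from $Z$ and adding (modulo 2) a path between their vertices preserves $\partial Z$. So we may assume $\ell(Z)\le1$. Since $|w_1|-|w_2|$ is nonnegative and has the parity of $\ell(Z)$, it is at least $\ell(Z)$. Theorem~\ref{main} now applies.

For part 2, suppose first that $\zero\in[w_1]$. Then $\zero$ is reachable from the whole class and cannot be left. Suppose next that $\zero\notin[w_1]$. If there is a wide edge, each member of $[w_1]\setminus\{\one\}$ is reachable from the whole class, while $\one$ is unreachable once a step has been made. If there is no wide edge, the edges of $\Gamma$ span all vectors of even weight. So $H$ has no loop, $n\ge2$, and the class consists of the vectors of odd weight. By part 1, those of weight one are reachable from the whole class, and nothing else is reachable from them.

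For the last assertion we use three known facts. Solvability of linear systems over $\Z_2$ is $\oplus$L-complete \cite{bdhm}. The class $\oplus$L, which is contained in P, is closed under logspace Turing reductions \cite{hrv}. Undirected connectivity is decidable in logarithmic space \cite{reingold}.

In each component, first test whether $w_2\in[w_1]$ and whether $\zero\in[w_1]$. If $w_2\in[w_1]$, twins that agree in $w_1$ also agree in $w_2$, and we may pass to the reduced instance. The remaining conditions of parts 1 and 2 can be checked in logarithmic space. So both problems are in $\oplus$L.

For hardness, take a system $Az=b$ and regard the rows of $A$ as vertices and its nonzero columns as edges. By parts 1 and 2, applied to each component, the system is solvable if and only if $\zero$ is reachable from $b$, and if and only if $\zero$ is recurrent for $b$. The hypergraph can be made connected: we may assume that $A$ has no zero row, and solvability is unchanged if we add one new vertex to all edges and give it a loop.
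\end{pf}

\begin{remark}\label{corr}\rm
Proposition 4 in the arXiv version of \cite{ist09} asserts that, in a connected hypergraph whose edges are all wide, every $w_2\in[w_1]$ is reachable from $w_1\neq\zero$. This needs two corrections. The target $\one$ must be excluded, as was observed for the modular process in \cite{ist15}. Twins must also be taken into account. Take a path on vertices $1,2,3,4$ and double each vertex, so that all three edges have size four. If only the two copies of vertex $1$ are occupied, there will always be exactly two balls. Yet the class contains a configuration with six balls. The polynomial time conclusion of \cite[Theorem 2]{ist09} does hold, by Theorem~\ref{rec}.
\end{remark}

\section{The length of switching sequences}

Without wide edges, the sequences constructed above have length $O(m+n^2)$. With a wide edge we can give the exact order for each hypergraph.

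\begin{definition}
Let $H$ be connected and have a wide edge. Let $W$ be the union of the wide edges, $d(v)$ the distance from $v$ to $W$, and $\ell_v$ the number of loops at $v$. Define
\[
\Lambda(H)=m+\sum_{v\in V}(1+\ell_v)\,d(v).
\]
\end{definition}

\begin{theorem}\label{length}
There is an absolute constant $C$ with the following property. Let $H$ be connected and have a wide edge, and let $w$ be reduced.
\begin{enumerate}
\item Every set realizable from $w$ is realized by a sequence of length at most $C\Lambda(H)$, which can be found in polynomial time.
\item There are $u\in[w]$ and a set $Z$ realizable from $u$ such that every realization of $Z$ from $u$ has length at least $(\Lambda(H)-1)/3$.
\end{enumerate}
\end{theorem}

For instance, $O(m)$ steps suffice whenever the wide edges cover $V$.

\begin{pf}
{\bf Upper bound.} Instead of using one triple throughout, we move the active triple around the hypergraph. For an edge $e$ let $d(e)=\min_{v\in e}d(v)$, and choose a triple $T_e$ with $\rho(T_e,e)=d(e)$. Intersecting edges $e,f$ satisfy $|d(e)-d(f)|\le1$.

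Let $F$ consist of all wide edges, all loops, and a spanning tree of each component of $\Gamma$. Then $(V,F)$ is connected. By rooting these trees we can assign distinct endpoints to their edges. Hence
\[
\sum_{f\in F}(1+d(f))\le\Lambda(H).
\]
Let $f_1,\ldots,f_L=f_1$ be the depth-first tour of a spanning tree of the intersection graph of $F$. Each nonroot $f\in F$ accounts for one visit to $f$ and one return to its parent. Therefore
\begin{equation}\label{tour}
\sum_{i=1}^L(1+d(f_i))\le3\Lambda(H).
\end{equation}
Write $T_i=T_{f_i}$.

By the proof of Theorem~\ref{main}, at a cost of $2(m+1)$ steps it suffices to realize a set $Z$ from a reduced configuration $u_0$, where $u_0$ and $u_0+\partial Z$ are both active on $T_1=T_L$. Using fundamental cycles, write
\[
Z=Z_F+\sum_K X_K,\qquad Z_F\subseteq F,\quad X_K\subseteq E(K),\quad \partial X_K=\zero,
\]
where $K$ ranges over the components of $\Gamma$ that have an edge.

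Let $Z_i=Z_F\cap\{f_1,\ldots,f_i\}$ for $0\le i\le L$, and let $Y_0=Y_L=\emptyset$. We will pass through the configurations
\[
u_i=u_0+\partial(Z_i+Y_i).
\]
For $0<i<L$ choose $Y_i\subseteq D(T_i)\cup D(T_{i+1})$ so that $u_i$ is active on both $T_i$ and $T_{i+1}$. By Proposition~\ref{count}, at least half of the subsets qualify. Note that $u_L=u_0+\partial Z$.

For $1\le i\le L$, both $u_{i-1}$ and $u_i$ are active on $T_i$. The set $Z_{i-1}+Z_i+Y_{i-1}+Y_i$ has at most $13$ edges. Each of them is $f_i$ or meets a triple $T_j$ with $|j-i|\le1$, and so has $\rho(T_i,\cdot)\le2d(f_i)+4$. Proposition~\ref{remote} realizes this set from $u_{i-1}$ in $O(1+d(f_i))$ steps. By (\ref{tour}), these sequences together realize $Z_F$ in $O(\Lambda(H))$ steps.

It remains to insert the sets $X_K$. For each $K$ choose $i$ with $f_i=\{x,y\}\in E(K)$. By Proposition~\ref{count} there is $Y\subseteq D(T_i)\cup D(x,y)$ such that $u_i+\partial Y$ is active on $T_i$ and has different values at $x$ and $y$. On arrival at $u_i$, realize $Y$ by Proposition~\ref{remote}, then $X_K$ by Proposition~\ref{cycles}, and then $Y$ again. This returns to $u_i$ after $O(1+d(f_i)+|E(K)|)$ steps. The sum over all $K$ is $O(\Lambda(H))$.

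Every set obtained from Proposition~\ref{count} is chosen among a bounded number of candidates, so the construction takes polynomial time.

\medskip\noindent
{\bf Lower bound.} Put $S=\Lambda(H)-m$ and fix a wide edge $h$. For each $v\notin W$ choose an edge of $\Gamma$ joining $v$ to a vertex closer to $W$. Let $R$ be the set of these edges, so that $|R|\le S$. By adding edges of $R$, treating vertices in order of decreasing $d$, we can give a configuration any prescribed values outside $W$.

Choose $u\in[w]$ that vanishes outside $W$. If $u=\zero$, replace it by $\partial h$. Choose $Z\supseteq E\setminus R$ so that $u'=u+\partial Z$ equals $1$ everywhere outside $W$. If $u'=\one$, remove $h$ from $Z$ and update $u'$. Now $u\ne\zero$ and $u'\neq\one$, so $Z$ is realizable from $u$. Let $t$ be the length of a realization. Then
\[
t\ge|Z|\ge m-S-1.
\]

Let $\Psi$ be the sum of $d(v)$ over the occupied vertices $v$. Switching a wide edge leaves $\Psi$ unchanged. A legal switch of an edge of $\Gamma$ raises it by at most one. A legal switch of a loop at $v$ lowers it by $d(v)$. Every loop belongs to $Z$, so every loop is switched. Hence
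\[
\sum_v d(v)=\Psi(u')-\Psi(u)\le t-\sum_v\ell_v\,d(v),
\]
that is, $t\ge S$. Together the two bounds give $3t\ge2S+(m-S-1)=\Lambda(H)-1$.
\end{pf}

\section{The process modulo $r$}

In this section $r\ge3$ is any integer, and no vertices are deleted.

\begin{definition}
{\bf Modular process} \cite{ist15}. A configuration is a vector $w\in\Z_r^V$. A \emph{move} is a pair $\mu=(v,e)$ with $v\in e$. It adds to $w$ the vector $\delta_\mu$ that equals $-1$ at $v$, $+1$ on $e\setminus\{v\}$, and $0$ elsewhere. The move is legal if $w(v)\ne0$.
\end{definition}

Reachability and recurrence are defined as before. The \emph{count vector} $z$ of a sequence records how often each move is used, modulo $r$. Write $\delta z=\sum_\mu z_\mu\delta_\mu$, and let $[w]$ be the set of all vectors $w+\delta z$. Let $|w|$ be the sum of the entries of $w$, read as integers in $\{0,\ldots,r-1\}$.

\begin{theorem}\label{mod}
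Let $r\ge3$, let $H$ be connected, and let $w_1\in\Z_r^V$.
\begin{enumerate}
\item A configuration $w_2\ne w_1$ is reachable from $w_1$ if and only if $w_2\in[w_1]$, $w_1\ne\zero$, $w_2\ne-\one$, and either $H$ has a wide edge or $|w_2|\le|w_1|$.
\item If $\zero\in[w_1]$, then $\zero$ is the only recurrent configuration for $w_1$. Otherwise the recurrent configurations are those of $[w_1]\setminus\{-\one\}$ when $H$ has a wide edge, and those $w\in[w_1]$ with $|w|<r$ when it has none.
\end{enumerate}
Consequently reachability and recurrence are decidable in polynomial time on all hypergraphs.
\end{theorem}

Suppose for the moment that $T=\{a,b,c\}$ is a triple in an edge $h$, and let $\mu_x=(x,h)$ for $x\in T$. \emph{Active} will mean nonconstant on $T$. Call a set $N$ of moves \emph{free} if, whenever $z\in\Z_r^N$ and both $u$ and $u+\delta z$ are active, some legal sequence from $u$ has count vector $z$.

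\begin{proposition}\label{modbase}
The set $\{\mu_a,\mu_b,\mu_c\}$ is free.
\end{proposition}
\begin{pf}
We use the pair of moves from \cite[Observation 1]{ist15}. The sequence $\mu_a,\mu_b$ is legal from $u$ if $u(a)\ne0$ and $u(b)\ne-1$. The sequence $\mu_b,\mu_a$ is legal if $u(b)\ne0$ and $u(a)\ne-1$. When $u(a)\ne u(b)$, at least one of them is legal. Such a \emph{double move} preserves the values at $a$ and $b$, and adds $2$ at $c$.

If $u(a)\ne u(b)$, we can obtain the count vector of the single move $\mu_c$. This is clear if $u(c)\ne0$. If $u(c)=0$, make one double move, then $\mu_c$, and then $r-1$ more double moves. This is legal because $2\ne0$ in $\Z_r$ and $\mu_c$ preserves the difference between the values at $a$ and $b$. By repetition we obtain every multiple of $\mu_c$. The same holds with $a,b,c$ permuted.

Fix a starting configuration $u$, and put
\[
p(i)=u(a)-2i,\qquad q(j)=u(b)-2j,\qquad s(k)=u(c)-2k.
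\]
These are nonconstant functions on $\Z_r$. When the counts of $\mu_a,\mu_b,\mu_c$ are $(i,j,k)$, the values on $T$ are $p(i),q(j),s(k)$, each increased by $i+j+k$. We have therefore shown that \emph{any one count can be reset at will, provided that the functions of the other two counts have different values}.

These resets are reversible. We must show that they connect all points $(i,j,k)$ at which $p(i),q(j),s(k)$ are not all equal. If $p(i)=q(j)\ne s(k)$, we can reset $i$ so that $p(i)\ne q(j)$. It thus suffices to connect $(i,j,k)$ to $(i',j',k')$ when $p(i)\ne q(j)$ and $p(i')\ne q(j')$.

Reset $k$ so that $s(k)\ne q(j)$, and then reset $i$ to $i'$. If now $s(k)=p(i')$, then $p(i')\ne q(j)$, and we reset $k$ once more so that $s(k)\ne p(i')$. Finally reset $j$ to $j'$, and then $k$ to $k'$.
\end{pf}

\begin{proposition}\label{modstep}
If $H$ is connected, the set of all moves is free.
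\end{proposition}
\begin{pf}
Let $N\supseteq\{\mu_a,\mu_b,\mu_c\}$ be free. Let $\mu=(v,e)\notin N$, where $v$ lies in the edge of some move of $N$. By Proposition~\ref{modbase} and connectivity, it suffices to prove that $N\cup\{\mu\}$ is free.

Let $u$ be active and choose $y\in\Z_r^N$ uniformly at random. Some move of $N$ changes $v$ by $\pm1$, so $(u+\delta y)(v)=0$ with probability $1/r$.

For any fixed configuration $u^*$, the configuration $u^*+\delta y$ is constant on $T$ with probability at most $1/4$. Indeed, condition on all coordinates of $y$ except $y_{\mu_a}$ and $y_{\mu_b}$. The value at $a$ minus the value at $c$ is then a constant minus $2y_{\mu_a}$. The value at $b$ minus the value at $c$ is a constant minus $2y_{\mu_b}$. These differences are independent, and each vanishes with probability at most $1/2$.

Apply this to $u^*=u$ and to $u^*=u+\delta_\mu$. As $1/r+1/4+1/4<1$, there is $y$ such that $u+\delta y$ is active and nonzero at $v$, and $u+\delta y+\delta_\mu$ is active. Since $N$ is free, we can legally obtain the count vector $y$ and then make the move $\mu$, ending in an active configuration.

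Given $z\in\Z_r^{N\cup\{\mu\}}$ with $u+\delta z$ active, repeat this construction until the count of $\mu$ is $z_\mu$. Then correct the counts on $N$, using once more that $N$ is free.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{mod}]
No legal move starts at $\zero$. After a legal move $(v,e)$ the value at $v$ is not $-1$. So the first three conditions in part 1 are necessary. Assume that they hold.

Suppose that $H$ has a wide edge, and fix $T$ as above. An active configuration is reachable from any $u\ne\zero$. Indeed, while $u$ vanishes on $T$, take a nonzero vertex nearest to $T$ and make its move along the first edge of a shortest path to $T$. This creates a nonzero vertex closer to $T$. If the values on $T$ all equal some $t\ne0$, then $\mu_a$ turns them into $t-1,t+1,t+1$, which are not all equal.

Put $\overline u=-\one-u$. A move leads legally from $u$ to $u'$ if and only if it leads legally from $\overline{u'}$ to $\overline u$. Since $\overline{w_2}\neq\zero$, it follows that $w_2$ is reachable from some active configuration. Also $w_1$ leads to an active configuration. Both of these lie in $[w_1]$, so Proposition~\ref{modstep} joins them.

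Suppose now that $H$ has no wide edge. A legal move on a loop lowers $|w|$ by one. Any other legal move preserves $|w|$ or lowers it by $r$. So $|w_2|\le|w_1|$ is necessary.

Conversely, configurations with the same value of $|w|$ are reachable from each other. This is trivial for $n=1$. For $n\ge2$, give each vertex $r-1$ slots, each holding at most one particle, and join the slots of adjacent vertices. The graph of slots is connected, so the transpositions along its edges generate all permutations of the slots. Each such transposition either does nothing or is a legal move.

If there is a loop, we can therefore lower any positive $|w|$ by one. If there is none, then $|w_1|\equiv|w_2|\pmod r$. Whenever $|w|\ge r$, we can put $r-1$ particles at one end of an edge and at least one at the other end, and lower $|w|$ by $r$ in one move. This proves part 1.

Part 2 follows from part 1 as in Theorem~\ref{rec}. In the last case $H$ has no loop, $n\ge2$, and $[w_1]$ consists of all $w$ with $|w|\equiv|w_1|\pmod r$. The members with $|w|<r$ are those of least weight, and they differ from $-\one$. Finally, membership in $[w_1]$ is a linear system over $\Z_r$, which can be solved in polynomial time through the Smith normal form \cite{kb}.
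\end{pf}

\section{Application to XOR-SAT and to social balance}

Let $\Phi$ be a system of linear equations over $\Z_2$, satisfiable or not, in which each equation has a variable and each variable occurs. A \emph{move} of the random walk algorithm flips a variable of a violated equation. The \emph{dual} $H_\Phi$ has the equations as vertices. For each variable it has one edge, consisting of the equations that contain this variable \cite{ist09,ibm}. Let $U(s)$ be the number of equations violated by an assignment $s$.

\begin{corollary}\label{xor}
Suppose that $\Phi$ has no repeated equation and that $H_\Phi$ is connected. An assignment $s'\ne s$ is reachable from $s$ if and only if $s$ violates some equation, $s'$ satisfies some equation, and at least one of the following holds:
\begin{enumerate}
\item some variable occurs in at least three equations;
\item the number of variables that occur exactly once and on which $s$ and $s'$ differ is at most $U(s)-U(s')$.
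\end{enumerate}
In the first case $O(\Lambda(H_\Phi))$ moves suffice.
\end{corollary}
\begin{pf}
Put a ball on each violated equation. Moves become legal switches. Twins with equal values would be identical equations, so the configuration is reduced. A sequence leads from $s$ to $s'$ exactly when it realizes the set of variables on which they differ. Apply Theorems~\ref{main} and~\ref{length}.
\end{pf}

The triad dynamics on a graph $G$ is the special case with one variable for each edge and one equation for each triangle. Violated equations are imbalanced triangles, and $H_\Phi$ is the triadic dual of \cite{ist09}. Edges that lie in no triangle never change, and the components of the dual evolve independently. So Corollary~\ref{xor} decides reachability between labelings of an arbitrary network.

It also identifies the possible outcomes. Call a labeling \emph{balanced} if all its triangles are balanced. Call an edge a \emph{boundary edge} if it lies in exactly one triangle.

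\begin{corollary}
Let every edge of $G$ lie in a triangle, and let the triadic dual of $G$ be connected. Let $s$ be a labeling with $U\ge1$ imbalanced triangles.
\begin{enumerate}
\item If some edge lies in at least three triangles, then every balanced labeling is reachable from $s$. If every triangle contains such an edge, then $O(|E(G)|)$ moves suffice.
\item Otherwise a balanced labeling is reachable from $s$ if and only if it differs from $s$ on at most $U$ boundary edges.
\end{enumerate}
\end{corollary}
\begin{pf}
Take $U(s')=0$ in Corollary~\ref{xor}. Under the additional assumption in part 1, the wide edges cover the dual, so $\Lambda=|E(G)|$.
\end{pf}

In the probabilistic triad dynamics of \cite{akr} with parameter $0<p<1$, every legal move has positive probability. The labelings above are therefore exactly those in which that process can end.

\section{Conclusions}

Reachability and recurrence for the hyperedge switching process reduce, on every hypergraph, to linear algebra and a few explicit tests. After equal twins are deleted, one wide edge in a connected hypergraph removes every nontrivial obstruction, even when the parities of all edges are prescribed.

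Our length bounds concern shortest sequences for the Boolean process. They do not give upper bounds on the expected convergence time of the random dynamics, whose behavior on general networks remains to be understood. It would also be interesting to find the analogue of $\Lambda(H)$ for the modular process, where our proof decides reachability but gives no good bound on the number of moves.

\end{document}
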